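# Robust k-Set Cover Needs Both Factors Nearly Linear in k, Unless NP Has Randomized Subexponential Algorithms

Claude

*Autonomous unpublished manuscript*

**Abstract.** Under interval uncertainty, a solution is an $(\alpha,\beta)$-robust approximation if in every scenario it costs at most $\alpha$ times the optimum plus $\beta$ times the minimal regret. Klasing, Mömke and Naquin gave an $(O(k^2\log^4k),O(k\log^3k))$-robust approximation for Weighted $k$-Set Cover, and asked whether some approximable NP-hard problem has no robust approximation. We determine the best exponent of $k$ in both factors, assuming $\mathrm{NP}\not\subseteq\bigcap_{\eta>0}\mathrm{BPTIME}(2^{n^\eta})$. For every $\varepsilon>0$ and every large constant $k$, no polynomial-time algorithm brings either factor down to $k^{1-\varepsilon}$, however large the other factor is. This holds already for Vertex Cover in graphs of maximum degree $k$, so Vertex Cover answers their question under this assumption. A short local search makes both factors $O(k\log k)$. The lower bound comes from a new constant-query PCP of subexponential size that very rarely accepts anything other than what the correct proof would show. Under the same assumption, it also proves that Independent Set is hard on $k^{1-\varepsilon}$-stable graphs of large constant maximum degree $k$.

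## 1 Introduction

Decisions often have to be made before their costs are known. Suppose that a city must place cameras at junctions so that every street is watched from one of its ends. This is an instance of Vertex Cover. When the junctions are chosen, the price of equipping junction $i$ is only known to lie in an interval $[\ell_i,u_i]$. A vector $w\in[\ell,u]$ of actual prices is called a *scenario*, and the city wants one plan that is reasonable in all scenarios.

Let $\mathrm{opt}_w$ be the optimal cost in scenario $w$. The *regret* of a solution $S$ is the maximum of $w(S)-\mathrm{opt}_w$ over all scenarios, and $\mathrm{MR}$ is the smallest regret of any solution. Following Ganesh, Maggs and Panigrahi [GMP23], we call $S$ an *$(\alpha,\beta)$-robust approximation* if
$$w(S)\le \alpha\cdot\mathrm{opt}_w+\beta\cdot\mathrm{MR}\qquad\text{for all } w\in[\ell,u].$$

In Weighted $k$-Set Cover, we are given a family $\Omega$ of sets of size at most $k$, and a solution is a subfamily with the same union. Klasing, Mömke and Naquin [KMN26] obtained an $(O(H_k^4k^2),O(H_k^3k))$-robust approximation for it, where $H_k$ is the $k$-th harmonic number. Both factors are exponentially larger than the ratio $H_k$ available for known weights. They also asked whether there is an NP-hard problem with an approximation algorithm but no robust one. We address both points under the following hypothesis, which is implied by the randomized Exponential Time Hypothesis:
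$$\mathrm{NP}\not\subseteq\bigcap_{\eta>0}\mathrm{BPTIME}\big(2^{n^\eta}\big).\tag{H}$$

**Our contributions.** We prove three results. The lower bounds also apply to randomized algorithms that succeed with probability $2/3$.

(1) Our main result bounds each factor separately. The other factor may even grow with the instance.

**Theorem 1.** *Assume (H). For every $\varepsilon>0$ and every sufficiently large constant $k$, no polynomial-time algorithm computes an $(\alpha,\beta)$-robust approximation for Vertex Cover in graphs of maximum degree $k$ in either of the following cases:*

- *(a) $\alpha\le k^{1-\varepsilon}$ and $\beta$ is arbitrary, even under the promise $\mathrm{MR}=0$;*
- *(b) $\beta\le k^{1-\varepsilon}$ and $\alpha$ is arbitrary, even if every interval is $[0,1]$.*

*The same holds for Weighted $k$-Set Cover.*

Weighted Vertex Cover has a 2-approximation and an LP with integrality gap at most 2. Under (H), it has no robust approximation in which even one factor is constant. This answers the question of [KMN26]. It also shows that their second factor is optimal up to $k^{o(1)}$.

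(2) The hard instances are stable in the sense of Bilu and Linial [BL12]. An unweighted graph is *$\lambda$-stable* if it has an independent set $I$ with $|I\setminus J|>\lambda|J\setminus I|$ for every independent set $J\ne I$. The greedy algorithm finds $I$ in $k$-stable graphs of maximum degree $k$, a result of Bilu (see [AAB+19]). We show that the exponent cannot be lowered.

**Theorem 2.** *Assume (H). For every $\varepsilon>0$ and every sufficiently large constant $k$, no polynomial-time algorithm finds a maximum independent set, or even a $k^{1-\varepsilon}$-approximate one, in $k^{1-\varepsilon}$-stable unweighted graphs of maximum degree $k$.*

(3) A short algorithm shows that the exponent in Theorem 1 is the right one.

**Theorem 3.** *Weighted $k$-Set Cover has a polynomial-time $(7k\lceil H_k\rceil,\,10k\lceil H_k\rceil)$-robust approximation algorithm.*

Ordinary gap reductions do not give Theorem 1. If a graph has two very different large independent sets, then its minimal regret under intervals $[0,1]$ is large, and the robust guarantee says nothing. We need graphs in which one independent set is large and no independent set has many vertices outside it. A unique NP witness does not ensure this, because slightly corrupted encodings of the witness also give large independent sets. Most of the paper is devoted to excluding them.

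**Structure of the paper.** Section 2 gives the definitions and states the PCP theorem that we need. Section 3 proves Theorem 3. Section 4 constructs the PCP, first collecting the prerequisites and then describing and analyzing the verifier. Section 5 derives Theorems 1 and 2. One algebraic lemma is proved in the appendix.

**Related Work.** For polynomially solvable problems, optimizing the midpoint scenario gives a $(1,2)$-robust approximation [KZ06]. Kasperski and Zieliński [KZ26] recently proved lower bounds of up to $4/3$ for some of these problems. For TSP and Steiner Tree, [GMP23] gives constant factors and transfers ordinary approximation hardness to each of $\alpha$ and $\beta$. For $k$-Set Cover, the case $\ell=u$ gives $\alpha\ge\ln k-O(\ln\ln k)$ [Tre01]. We know of no stronger published bound.

Angelidakis et al. [AAB+19] solve $\tilde O(k/\sqrt{\log k})$-stable instances of Independent Set of maximum degree $k$. They prove hardness for $n^{1/2-\varepsilon}$-stable instances of unbounded degree under the planted clique conjecture. The NP-hardness result of [AMM17] concerns algorithms that must also avoid errors on unstable inputs. Without stability, degree-$k$ Independent Set is hard to approximate within $k^{1-o(1)}$ [Tre01], and even within $k/\mathrm{polylog}\,k$ [Cha16]. Section 5 uses the graph of [FGL+96] with Trevisan's sparsification [Tre01].

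PCPs with few accepting views relative to their soundness error are due to Håstad [Hås99]; see also [ST00]. Strong canonical PCPs [DGG19, Par20] reject a proof in proportion to its distance from the correct one, and such PCPs have been used for stable instances of $k$-means [FKS19]. Our verifier needs a stronger form of this last property together with very few accepting views. Polynomials of constant degree give PCPs of subexponential size in [Kho06, ABS+25], and [Kho06] also assumes (H). Other borrowed ideas are credited where they appear.

## 2 Robust covering problems and stable verifiers

All interval endpoints are nonnegative rationals. Vertex Cover in maximum degree $k$ is a case of $k$-Set Cover, with each vertex standing for its set of incident edges. (Isolated vertices and isolated edges are trivial and may be discarded.) The difference $w(S)-w(S')$ is largest when $w=u$ on $S$ and $w=\ell$ elsewhere, so
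$$\text{the regret of } S \text{ equals }\ \max_{S'}\big[u(S\setminus S')-\ell(S'\setminus S)\big].\tag{1}$$

A 3-CNF formula is *unambiguous* if it has at most one satisfying assignment. Valiant and Vazirani [VV86] give a randomized polynomial-time map from SAT to 3-CNF formulas that preserves unsatisfiability, and turns a satisfiable input into a uniquely satisfiable one with inverse polynomial probability. Hence (H) implies:

> (H′) For some $\eta>0$, no bounded-error algorithm decides the satisfiability of unambiguous formulas of size $n$ in time $2^{O(n^\eta)}$.

A *verifier* is a list of *tests*. Each test reads a fixed set of positions in a binary string $\pi$, the *proof*. The bits that it reads form the *view* of $\pi$, and each test has a set of *accepting* views. Probabilities refer to a uniformly random test.

**Definition 4 (Stable verifier).** A verifier is *$(K,\rho)$-stable* for a formula $\varphi$ if every test reads at most $K$ positions and has at most $K$ accepting views, and the following hold.

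1. If $\varphi$ is unsatisfiable, every proof is accepted with probability at most $\rho$.
2. If $\varphi$ is satisfiable, some proof $\pi^*$ is always accepted, and every proof $\pi$ satisfies
$$\Pr[\pi\text{ is accepted and the views of }\pi,\pi^*\text{ differ}]\le\rho\cdot\Pr[\text{the views of }\pi,\pi^*\text{ differ}].$$

The following unconditional theorem is the core of the paper.

**Theorem 5.** *For every $\eta>0$ and integer $D\ge1$ there is an integer $\kappa\ge1$ with the following property. Let $K=2^{\kappa f}$, where $f$ is any sufficiently large fixed integer. Given an unambiguous formula of sufficiently large size $n$, one can construct a $(K,K^{-D})$-stable verifier for it in time $2^{O(n^\eta)}$.*

## 3 Two local moves give nearly linear factors

In this section we prove Theorem 3. As in [GMP23, KMN26], the search has to control two weight functions at once. Here a single potential suffices.

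Scale $\ell$ and $u$ to integers. Put $H=\lceil H_k\rceil$, $N=|\Omega|+k$ and $c=u+2H\ell$. An element is *private* to a set of a cover $S$ if no other set of $S$ contains it. We allow two kinds of moves from $S$.

- **Swap.** Remove one set of $S$. For each of its private elements, add the $c$-cheapest other set containing that element. The move is available if all these sets exist.
- **Rebuild.** Replace $S$ by the output of the greedy $H_k$-approximation [Chv79] for the weights $c'$, where $c'=2H\ell$ on $S$ and $c'=c$ outside $S$.

Let $M$ be a cover of minimal regret and let $B=2H\ell(M)+\mathrm{MR}$.

**Lemma 6.** *If no move decreases $c(S)$ by more than $\delta\ge0$, then $c(S\setminus M)\le 2kB+N\delta$.*

*Proof.* By (1), $u(M\setminus S)\le\mathrm{MR}+\ell(S)$. Therefore
$$c(M\setminus S)\le c'(M)\le B+\ell(S).$$
The rebuilt cover $S'$ satisfies
$$c(S)-\delta\le c(S')\le u(S)+c'(S')\le u(S)+H(B+\ell(S)).$$
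Since $c(S)=u(S)+2H\ell(S)$, this gives $\ell(S)\le B+\delta$, and so $c(M\setminus S)\le2B+\delta$.

Now let $A\in S\setminus M$. Each private element $e$ of $A$ lies in some $A_e\in M\setminus S$. The swap of $A$ is thus available, and $c(A)\le\delta+\sum_e c(A_e)$. When we sum over $A$, each set of $M\setminus S$ is charged at most $k$ times. Hence $c(S\setminus M)\le|\Omega|\delta+k(2B+\delta)$. ∎

*Proof of Theorem 3.* Start from $S_0=\Omega$. Let $S_{i+1}$ be the $c$-cheapest among $S_i$ and the results of its moves, and put $\delta_i=c(S_i)-c(S_{i+1})$. Perform $\tau+5N$ steps, where $\tau=\lceil N\ln(c(\Omega)+1)\rceil$. Output the cover $S=S_i$ with the smallest $\delta_i$.

By Lemma 6, the integer $x_i=c(S_i)-c(M)-2kB$ is at most $N\delta_i$. Thus $x_{i+1}\le(1-1/N)x_i$, and $x_\tau\le0$. Since $c/(2H+1)$ is a scenario, every cover has $c$-cost at least $c(M)-(2H+1)\mathrm{MR}\ge c(M)-3kB$. The last $5N$ steps therefore gain at most $5kB$ in total, so the smallest $\delta_i$ is at most $kB/N$. Lemma 6 gives $u(S\setminus M)\le3kB$. In every scenario $w$,
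$$w(S)\le w(M)+6kH\ell(M)+3k\,\mathrm{MR}\le(6kH+1)(\mathrm{opt}_w+\mathrm{MR})+3k\,\mathrm{MR}.\qquad∎$$

## 4 Constructing a stable verifier

We first describe the idea informally. A PCP usually reads some bits that belong to only one part of the proof. If that part is replaced by another valid encoding, the consistency checks may still pass by luck, with probability around $1/K$. This is far above the $K^{-D}$ that we need.

Our verifier has no such bits. Everything that it reads is determined by a few values, each shared by many parts of the proof. One wrong value forces all the parts that share it to be wrong. These parts then either fail many local checks, or disagree with each other in so many ways that luck is of no help.

Throughout, $\varphi$ is an unambiguous formula of size $n$. The notation $o(1)$ refers to $n\to\infty$ with all constants fixed, uniformly in everything else.

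### 4.1 Prerequisites

We need three tools: an encoding of $\varphi$ by a polynomial, a lemma saying that wrong local polynomials disagree, and a linearity test with short lists.

#### 4.1.1 A Unique Plausible Polynomial

For a subspace $E\subseteq\mathbb F^m$, let $\mathcal P(E)$ be the space of polynomial functions $E\to\mathbb F$ of total degree at most $d$. Our fields have characteristic two, and we regard $\mathcal P(E)$ as a vector space over $\mathbb F_2$. Maps defined on $\mathcal P(E)$ are applied to polynomials on larger spaces by restriction.

**Lemma 7.** *For every $\eta>0$ and integer $h\ge1$ there is an integer $d\ge1$ such that the following objects can be computed from $\varphi$ (and $x$) in polynomial time:*

- *a field $\mathbb F$ of characteristic two with $n\le|\mathbb F|<2n$, and a dimension $m$ with $m\log|\mathbb F|=O(n^\eta)$;*
- *for each seed $x$, that is, each bit string of a fixed length $O(n^\eta)$, a subspace $X_x\subseteq\mathbb F^m$ of dimension $O(\log^2n)$;*
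- *two $\mathbb F_2$-affine maps on $\mathcal P(X_x)$, a map $e_x$ into binary vectors of polylogarithmic length and a map $Y_x$ into $\mathbb F_2^{R\times R}$, where $R=\lceil\log n\rceil$.*

*Call a polynomial $P$ plausible at $x$ if $e_x(P)=0$ and $\operatorname{rank}Y_x(P)\le h$. Then:*

1. *If $\varphi$ is satisfiable, some $P^*\in\mathcal P(\mathbb F^m)$ has $e_x(P^*)=0$ and $\operatorname{rank}Y_x(P^*)\le1$ for all $x$.*
2. *Every other $P\in\mathcal P(\mathbb F^m)$, and every $P$ if $\varphi$ is unsatisfiable, is plausible at a uniform seed with probability $o(1)$.*

The proof is in Appendix A. We use the lemma with $h=g^2$, for an integer $g\ge5$ chosen later. A *probe* at $x$ is the random affine map
$$P\mapsto A\,Y_x(P)\,B^{\mathsf T}+\mu(e_x(P))\in\mathbb F_2^{g\times g},$$
where the matrices $A,B\in\mathbb F_2^{g\times R}$ and the linear map $\mu$ are uniform and independent. A polynomial *passes* the probe if its value has rank at most one. There are at most $2^{2g}$ such values, and $P^*$ always passes.

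**Lemma 8.** *A polynomial that is not plausible at $x$ passes a probe at $x$ with probability at most $2^{-g^2/2}$.*

*Proof.* If $e_x(P)\ne0$, the value is uniform. Otherwise $Y_x(P)$ has rank above $g^2$. The rows of $AY_x(P)$ are then linearly independent except with probability $2^{g-g^2}$, and if they are, the value is again uniform. The probability of passing is at most $2^{g-g^2}+2^{2g-g^2}\le2^{-g^2/2}$. ∎

#### 4.1.2 Disagreement of Wrong Labels

Let $s$ be a constant. For each $i\in[s]$, independently choose a *block* $(x_i,v_i)$, consisting of a uniform seed and a uniform vector of $\mathbb F^m$. For $S\subseteq[s]$, put
$$E_S=\sum_{i\in S}\big(X_{x_i}+\mathbb Fv_i\big).$$
A subset of $[s]$ of size $d$ is a *piece*, and a subset of size $r=2d+1$ is a *table*. The *name* of a table $S$ is
$$\nu_S=\big(S,\ (x_i)_{i\in S},\ E_S\big).$$
It is essential that the name does not include the individual vectors $v_i$. A *label* for this name is an element of $\mathcal P(E_S)$. A label is *wrong* unless $\varphi$ is satisfiable and the label is the restriction of $P^*$.

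The next lemma is a form of the well-known expansion of Grassmann graphs.

**Lemma 9.** *Let $v_1,\dots,v_j$ be independent and uniform in $\mathbb F^m$, and let $\psi$ be a real function of their span. Then*
$$\operatorname{Var}\big(\mathbb E[\psi\mid v_1,\dots,v_{j-1}]\big)\le\operatorname{Var}(\psi)/|\mathbb F|.$$

*Proof.* Index the additive characters of $(\mathbb F^m)^j$ by matrices $\chi\in\mathbb F^{m\times j}$. Since $\psi$ depends only on the span, $\hat\psi(\chi G)=\hat\psi(\chi)$ for all $G\in GL_j(\mathbb F)$. The conditional expectation keeps exactly the characters whose last column is zero. For $\chi\ne0$ and uniform $G$, the last column of $\chi G$ is the image of a uniform nonzero vector, so it vanishes with probability at most $1/|\mathbb F|$. Apply Parseval's identity, orbit by orbit. ∎

We also use the line-point test of Arora and Sudan [AS03], in the following form.

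**Theorem 10 (consequence of Theorem 1.5 of [HKSS24]).** *Fix $d$ and $\delta>0$. Let $\mathbb F$ be a sufficiently large finite field, and let $A:\mathbb F^m\to\mathbb F$, with $m$ arbitrary. Suppose that, on average over the affine lines, the best univariate polynomial of degree at most $d$ agrees with $A$ on at least a $3\delta$ fraction of the line. Then some polynomial of total degree at most $d$ agrees with $A$ on at least a $2\delta$ fraction of $\mathbb F^m$.*

**Lemma 11.** *Assign to every name a list of at most $L$ labels, where $L$ is a constant. Let $S=U\cup\{i\}$ and $S'=U\cup\{i'\}$ be distinct tables with $|U|=2d$, let $j\in U$, and fix the seeds of $U$ arbitrarily. The following event has probability $o(1)$: there are listed labels $a$ for $\nu_S$ and $a'$ for $\nu_{S'}$ such that $a$ is wrong, $a$ is plausible at $x_i$, and $a(v_j)=a'(v_j)$.*

*Proof.* By padding the lists and taking a union bound over positions in them, we may assume that each name has exactly one label. Write $a,a'$ for the labels of $\nu_S,\nu_{S'}$. Call $a$ *bad* if it is wrong and plausible at $x_i$.

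*Step 1: replacing $a'$ by a function of the point.* This step follows an idea of [BDN17]. Fix $v_j=y$. For $z\in\mathbb F$, define
$$\psi_z=\Pr_{x_i}[a\text{ is bad and }a(y)=z],\qquad \psi'_z=\Pr_{x_{i'}}[a'(y)=z].$$
These are functions of the span of the remaining vectors of $S$ and of $S'$, respectively. Let $\bar\psi_z,\bar\psi'_z$ be their conditional expectations given the vectors of $U$. Lemma 9 gives $\operatorname{Var}\bar\psi_z\le\mathbb E\psi_z/|\mathbb F|$, and likewise for $\psi'_z$. Also, $\sum_z\mathbb E\psi_z\le1=\sum_z\mathbb E\psi'_z$. Blocks $i$ and $i'$ are independent, so by Cauchy–Schwarz the event has probability
$$\sum_z\mathbb E[\bar\psi_z\bar\psi'_z]\le\sum_z\mathbb E\psi_z\,\mathbb E\psi'_z+\frac1{|\mathbb F|}\sum_z\sqrt{\mathbb E\psi_z\,\mathbb E\psi'_z}\le\max_z\mathbb E\psi_z+\frac1{|\mathbb F|}.$$
Let $A(y)$ be a maximizing $z$. The function $A$ does not depend on $x_i$. It remains to prove that $\Pr[a\text{ is bad and }a(v_j)=A(v_j)]=o(1)$.

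*Step 2: passing to random points of $E_S$.* Let $y,y'$ now be independent uniform points of $E_S$. We claim that $(\nu_S,y,y')$ is within statistical distance $o(1)$ of $(\nu_S,v_j,v_i)$.

Each of $y,y'$ is a uniform shift from $\sum_{l\in S}X_{x_l}$ plus a uniform linear combination of $(v_l)_{l\in S}$. The two coefficient vectors are linearly independent with probability $1-o(1)$. Fix the seeds, the shifts and two such coefficient vectors. Then $y,y'$ are components $j,i$ of an invertible affine transformation of $(v_l)_{l\in S}$ that preserves $E_S$. This transformation also preserves the uniform distribution, which proves the claim.

*Step 3: list decoding.* We use the standard resampling argument. Fix a constant $\delta>0$, and let $\mathcal Q$ be the set of polynomials in $\mathcal P(\mathbb F^m)$ that agree with $A$ on at least a $\delta$ fraction of points. Distinct polynomials agree on at most a $d/|\mathbb F|$ fraction, so inclusion–exclusion gives $|\mathcal Q|\le2/\delta$ for large $n$.

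Obtain $A'$ from $A$ by choosing a fresh uniform value at each point where $A$ agrees with a member of $\mathcal Q$. For any polynomial, the unchanged points contribute less than $\delta$ to its agreement with $A'$. By Hoeffding's inequality, the changed points contribute $\delta$ or more with probability $\exp(-\Omega(|\mathbb F|^m))$. There are at most $|\mathbb F|^{(m+1)^d}$ polynomials, so we can fix an $A'$ whose agreement with each of them is below $2\delta$.

By Step 2, the line through $y,y'$ is $o(1)$-close to a uniform line of $\mathbb F^m$. Given this line and $\nu_S$, the point $y$ is uniform on the line, and $a$ has degree at most $d$ there. Theorem 10 gives
$$\Pr[a(y)=A'(y)]\le3\delta+o(1).$$

If $a(y)=A(y)\ne A'(y)$, then $a(y)=Q(y)$ for some $Q\in\mathcal Q$. Fix $Q$. When $a\ne Q|_{E_S}$, this equality has probability at most $d/|\mathbb F|$. When $a=Q|_{E_S}$ and $a$ is bad, $Q$ is not $P^*$ and is plausible at $x_i$. This has probability $o(1)$ by Lemma 7. The total is at most $3\delta+o(1)$, and $\delta$ was arbitrary. ∎

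#### 4.1.3 A Linearity Test with Short Lists

The last tool is a Hadamard-code analogue of Håstad's test with side conditions [Hås99]. Its proof tracks the Fourier weight of a shrinking set of linear forms, as in the Goldreich–Levin algorithm [GL89]. The list size must not depend on $t$.

**Lemma 12.** *For every integer $c\ge1$ there is an $L$ such that the following holds for all sufficiently large even $t$. Every function $\pi:W\to\mathbb F_2$ on a finite $\mathbb F_2$-space has a list of at most $L$ linear forms with this property. For every subspace $W_0$ and independent uniform $y_1,\dots,y_t\in W$, the probability that $\pi$ is linear on $W_0+\operatorname{span}(y_1,\dots,y_t)$ but coincides there with no listed form is at most $2^{-ct}$.*

*Proof.* Let $\theta=2^{-4c-6}$ and $\hat\pi(a)=\mathbb E_y(-1)^{\pi(y)+a(y)}$. List the forms $a$ with $|\hat\pi(a)|\ge\theta$. There are at most $L=\theta^{-2}$. Define
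$$W_j=W_0+\operatorname{span}(y_1,\dots,y_j),\qquad \mathcal B_j=\{a:\ a=\pi\text{ on }W_j\},\qquad \mu_j=\sum_{a\in\mathcal B_j}\hat\pi(a)^2.$$
The event $\mathcal E$ of the lemma says that $\mathcal B_t$ is nonempty and contains no listed form. Let $\mathcal E'$ say that $\mathcal B_t$ is nonempty and already $\mathcal B_{t/2}$ contains no listed form.

We first show that $\Pr[\mathcal E]\le2\Pr[\mathcal E']$. Applying a uniform element of $GL_t(\mathbb F_2)$ to $(y_1,\dots,y_t)$ changes neither its distribution nor $W_t$. On $\mathcal E$, for each listed $a$, the form $a+\pi$ is nonzero on $W_t$. Either it is nonzero on $W_0$, or its values on the transformed tuple form a uniform nonzero vector of $\mathbb F_2^t$. So the transformed tuple satisfies $\mathcal E'$ with probability at least $1-L2^{-t/2}\ge1/2$.

Now condition on $y_1,\dots,y_j$, and suppose that $\mathcal B_j$ contains no listed form. Call the next step *lucky* if

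- (i) $\mu_j<\theta$ and $\mathcal B_{j+1}\ne\varnothing$, or
- (ii) $\mu_j\ge\theta$ and $\mu_{j+1}>\frac34\mu_j$.

In case (i), $\pi$ is linear on $W_{j+1}$, so
$$\sum_{a\in\mathcal B_j}\hat\pi(a)(-1)^{a(y_{j+1})}=\mathbb E_{x\in W_j}(-1)^{\pi(y_{j+1}+x)+\pi(x)}=\pm1.$$
The left side has second moment $\mu_j$, so this has probability at most $\theta$. In case (ii), the sum $\sum_{a\in\mathcal B_j}\hat\pi(a)^2(-1)^{a(y_{j+1})}$ exceeds $\mu_j/2$ in absolute value. Its second moment is at most $\theta^2\mu_j$, so this has probability at most $4\theta^2/\mu_j\le4\theta$.

On $\mathcal E'$, each of the last $t/2$ steps that is not lucky has $\mu_j\ge\theta$ and $\mu_{j+1}\le\frac34\mu_j$. Since $\mu_j\le1$ never increases, there are at most $1+\log_{4/3}(1/\theta)\le t/4$ such steps. Hence $\Pr[\mathcal E]\le2\cdot2^{t/2}(4\theta)^{t/4}\le2^{-ct}$. ∎

### 4.2 The verifier

**Constants.** Given $\eta$ and $D$, put $g=40D$ and $h=g^2$. Take $d$ from Lemma 7 and let $r=2d+1$. Write $\sigma=\binom sd$ for the number of pieces, and choose an even $s$ so large that
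$$\frac s2-2d\ge2^{g^2}\qquad\text{and}\qquad\frac{2\binom rd}{\sigma}+\frac{rg^2}{s}\le\frac12.\tag{2}$$
Then let $f$ be large, and put
$$t=fs,\qquad\Phi=fs\sigma,\qquad K=2^{(2g+2)\Phi}.$$
Thus $\kappa=(2g+2)s\sigma$. Finally, $n$ is large compared with all these constants.

**The proof.** For each name $\nu$ with space $E$, the proof contains a function $\pi_\nu:\mathcal P(E)^*\to\mathbb F_2$, where $\mathcal P(E)^*$ is the space of $\mathbb F_2$-linear forms on $\mathcal P(E)$. The linear functions on $\mathcal P(E)^*$ are exactly the evaluations $\lambda\mapsto\lambda(a)$ at labels $a$, and we identify them with labels. If $\varphi$ is satisfiable, the correct proof is $\pi^*_\nu(\lambda)=\lambda(P^*)$.

**The test.**

1. Choose the $s$ blocks.
2. For each piece $p$, choose two *batches* of $t$ independent uniform forms $\lambda^b_{p,j}\in\mathcal P(E_p)^*$, where $b\in\{1,2\}$ and $j\in[t]$. For each $i\in[s]$, choose $f\sigma$ independent probes at $x_i$. In total there are $\Phi$ forms per batch and $\Phi$ probes.
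3. For each table $S$, let $W_S\subseteq\mathcal P(E_S)^*$ be spanned by the forms of all pieces $p\subseteq S$ and by the linear parts of the $g^2$ entries of all probes of blocks $i\in S$. Read $\pi_{\nu_S}$ on all of $W_S$.
4. An *outcome* assigns a bit to each of the $2\Phi$ forms and a matrix of rank at most one to each probe. Accept if there is an outcome such that, for every table $S$, the function read on $W_S$ is evaluation at a label on which the forms and probes of $S$ take the assigned values.

An accepting view and its outcome determine each other. So there are at most $2^{2\Phi}2^{2g\Phi}=K$ accepting views. By (2), $W_S$ has at most $2t\binom rd+rg^2f\sigma\le\Phi/2$ generators. The test thus reads at most $\binom sr2^{\Phi/2}\le K$ positions. It always accepts $\pi^*$.

The spaces $\mathcal P(E_S)$ have polylogarithmic dimension. Hence the test uses $O(n^\eta)$ random bits and runs in polynomial time, with subspaces represented by their reduced echelon bases. All tests can be listed in time $2^{O(n^\eta)}$.

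### 4.3 Analysis of the verifier

The test chooses forms only on pieces. The next lemma shows that it nevertheless makes uniformly random queries to each table. This is where the constant degree is used.

**Lemma 13.** *Given the blocks, each $y^b_{S,j}=\sum_{p\subseteq S}\lambda^b_{p,j}$ is uniform in $\mathcal P(E_S)^*$. Such sums with different pairs $(b,j)$ are independent.*

*Proof.* Pull back a nonzero $a\in\mathcal P(E_S)$ along the addition map $\prod_{i\in S}E_{\{i\}}\to E_S$, which is onto. A monomial of the result involves at most $d$ factors, so it survives the restriction to some piece. Hence the restriction map $\mathcal P(E_S)\to\bigoplus_{p\subseteq S}\mathcal P(E_p)$ is injective, and its dual is surjective. Independence is clear. ∎

Say that the view is *wrong at* a piece $p_0$ if it is accepting and its outcome differs from that of $\pi^*$ on a form of $p_0$ or on a probe of a block in $p_0$. If $\varphi$ is unsatisfiable, every accepting view counts as wrong on all forms and probes. Every accepting view other than that of $\pi^*$ is wrong at some piece.

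In the next two lemmas we fix a proof $\pi$, a piece $p_0$ and the seeds of $p_0$. All probabilities are conditioned on these seeds.

**Lemma 14.** *The view is wrong at $p_0$ with probability at most $2^{-g^2\Phi/5}$.*

*Proof.* Apply Lemma 12 with $c=g^2\sigma$ to every $\pi_\nu$. Each name receives a list of at most $L$ labels, where $L$ does not depend on $f$. With probability $1-o(1)$, none of the constantly many events of Lemma 11 with $U\supseteq p_0$ occurs. Fix blocks for which this is so.

The two batches play symmetric roles. At the cost of a factor 2, it suffices to consider views that are wrong at $p_0$ on a probe or on a form of the second batch.

Condition on the second batch and the probes. For each table $S$, use Lemma 12 with $W_0$ spanned by their contributions to $W_S$, and with the vectors $y^1_{S,1},\dots,y^1_{S,t}\in W_S$. An accepting view is linear on $W_S$. Outside an event of probability at most $\binom sr2^{-g^2\Phi}$, it therefore yields a listed label $a_S$ for each table that agrees with the outcome on the probes and second-batch forms of $S$. For the views under consideration, this family has three properties:

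- (A) $a_S$ is wrong whenever $S\supseteq p_0$;
- (B) $a_S$ passes every probe of every block $i\in S$;
- (C) for every piece $p$, each form $\lambda^2_{p,j}$ takes the same value on all $a_S$ with $S\supseteq p$.

There are at most $L^{\binom sr}$ families of listed labels, and they depend only on the blocks. Fix one that satisfies (A). We bound the probability of (B) and (C) over the second batch and the probes. Let $\mathcal I$ be the set of $i$ for which some $a_S$ with $i\in S$ is not plausible at $x_i$.

Suppose first that $|\mathcal I|\ge s/2$. Each block of $\mathcal I$ has $f\sigma$ independent probes. By Lemma 8, (B) has probability at most $(2^{-g^2/2})^{\Phi/2}=2^{-g^2\Phi/4}$.

Suppose now that $|\mathcal I|<s/2$, and let $p$ be any piece. Choose $U\supseteq p_0\cup p$ of size $2d$, and an index $j\in p$. By (2), at least $2^{g^2}$ indices $i$ lie outside $U\cup\mathcal I$. For each of them, $a_{U\cup\{i\}}$ is wrong and plausible at $x_i$. By our choice of blocks, these labels take pairwise distinct values at $v_j\in E_p$. Their restrictions to $E_p$ are thus distinct, and the differences of these restrictions span a space of dimension at least $g^2$ over $\mathbb F_2$. A uniform form is constant on them with probability at most $2^{-g^2}$. This applies to all $\Phi$ independent forms of the second batch, so (C) has probability at most $2^{-g^2\Phi}$.

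Altogether, the probability is at most
$$o(1)+2\Big(\tbinom sr2^{-g^2\Phi}+L^{\binom sr}2^{-g^2\Phi/4}\Big).$$
This is at most $2^{-g^2\Phi/5}$ when $f$, and then $n$, are large enough. ∎

For proofs close to $\pi^*$, we need a bound that shrinks with the distance.

**Lemma 15.** *Let $\varphi$ be satisfiable, and let $\delta$ be the probability that the views of $\pi$ and $\pi^*$ differ. The view is wrong at $p_0$ with probability at most $4\Phi(\delta^2+\delta/|\mathbb F|)$.*

*Proof.* Choose tables $S,S'$ with $S\cap S'=p_0$. Let $\Delta_S$ be the relative Hamming distance between $\pi_{\nu_S}$ and $\pi^*_{\nu_S}$, and define $\Delta_{S'}$ likewise. By Lemma 13, both have expectation at most $\delta$.

If the view is wrong at $p_0$, both tables answer incorrectly at some generator $\lambda$ that comes from $p_0$. There are at most $\Phi$ choices for this generator, so fix one. Choose distinct $j,j'\in[t]$, different from the index of $\lambda$ if $\lambda$ belongs to a batch. Given the blocks and $\lambda$, the queries $y=y^1_{S,j}$ and $y'=y^1_{S',j'}$ are independent and uniform. An accepting view is linear on $W_S$ and on $W_{S'}$. So $S$ answers incorrectly at $y$ or $y+\lambda$, and $S'$ does so at $y'$ or $y'+\lambda$. This has probability at most $4\,\mathbb E[\Delta_S\Delta_{S'}]$.

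Given the vectors of $p_0$, the variables $\Delta_S$ and $\Delta_{S'}$ are independent. After averaging over the seeds outside $p_0$, $\Delta_S$ is a function of the span of $(v_i)_{i\in S}$, with variance at most $\delta$. By Lemma 9 and Jensen's inequality, its conditional expectation given the vectors of $p_0$ has variance at most $\delta/|\mathbb F|$. The same holds for $S'$. Cauchy–Schwarz gives $\mathbb E[\Delta_S\Delta_{S'}]\le\delta^2+\delta/|\mathbb F|$. ∎

*Proof of Theorem 5.* Let $\zeta=2^{-g^2\Phi/10}$, and let $n$ be so large that $1/|\mathbb F|\le\zeta$. Since $g=40D$, we have $g^2/10>(2g+2)D$. Hence $8\sigma\Phi\zeta\le K^{-D}$ for large $f$.

If $\varphi$ is unsatisfiable, Lemma 14 bounds the acceptance probability by $\zeta^2\le K^{-D}$.

If $\varphi$ is satisfiable, fix $p_0$ and its seeds, and let $\delta$ be as in Lemma 15. The view is wrong at $p_0$ with probability at most $8\Phi\zeta\delta$. This follows from Lemma 14 if $\delta\ge\zeta$, and from Lemma 15 otherwise. Averaging over the seeds and summing over the $\sigma$ pieces gives item 2 of Definition 4. The size bounds were checked in Section 4.2. ∎

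## 5 Application to Vertex Cover and Weighted k-Set Cover

We now turn a $(K,K^{-D})$-stable verifier into a graph of bounded degree. The construction is that of [FGL+96, Tre01]. We have to check that it preserves the relative bound in Definition 4. Put $z=K^D$ and $\Delta=K^{D+1}$, with $K$ large in terms of $D$.

**Sparse consistency graphs.** We use a standard property of random graphs.

**Lemma 16.** *Let $C$ be a set whose size $N$ is a positive multiple of $2z$. Join each element to its images under $\Delta$ independent uniform permutations. With probability at least $1-4z/N$, all disjoint $A,B\subseteq C$ with $|A|\le|B|$ and no edge between them satisfy $|A|\le|C\setminus B|/z$.*

*Proof.* Consider a violating pair, and let $b=z|A|$. If $b\le N/2$, then $A$ and its neighbours lie in a set of size $b$. For a given $b$, such sets exist with probability at most
$$\binom Nb2^b(b/N)^{\Delta b/z}\le(2eN/b)^b(b/N)^{Kb}\le(b/N)^b\le(b/N)2^{1-b}.$$
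These bounds sum to at most $4/N$.

If $b>N/2$, there are two sets of size $a=N/(2z)$ with no edge between them. For large $K$, this has probability at most
$$\binom Na^2\Big(1-\frac1{2z}\Big)^{\Delta a}\le\big((2ez)^2e^{-K/2}\big)^a\le e^{-a}\le 2z/N.\qquad∎$$

**The graph.** Let $q$ be the number of positions read by at least one test. Repeat each test $400zq$ times, and let $T$ be the resulting number of tests. For each of these positions $y$, let $C_y$ be the set of tests that read $y$, and put a random graph from Lemma 16 on $C_y$. With probability at least $0.99$, all these graphs have the stated property.

The graph $G=(V,E)$ has one vertex for each pair of a test and one of its accepting views. Two distinct vertices are adjacent if they belong to the same test, or if their views differ at a position $y$ and their tests are neighbours in the graph on $C_y$. Then $|V|\le KT$, and the maximum degree is at most $K+2\Delta K^2\le K^{D+4}$.

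**Lemma 17.** *Let $\gamma=3K^{1-D}$, and suppose that all the random graphs have the property of Lemma 16. If $\varphi$ is unsatisfiable, every independent set of $G$ has size at most $\gamma T$. If $\varphi$ is satisfiable, $G$ has an independent set $I$ of size $T$ such that*
$$|J\setminus I|\le\gamma\,|I\setminus J|\qquad\text{for every independent set }J.\tag{3}$$

*Proof.* An independent set $J$ contains at most one view of each test. Split the tests of $C_y$ that have a view in $J$ according to their answer at $y$. Let $B_y$ be the larger class and $A_y$ the smaller one, breaking ties arbitrarily. Let $\pi(y)$ be the answer of the class $B_y$. No edge joins the two classes, so $|A_y|\le|C_y\setminus B_y|/z$. Every vertex of $J$ either is an accepting view of $\pi$ or has its test in some $A_y$.

If $\varphi$ is unsatisfiable, this gives $|J|\le T/z+\sum_y|C_y|/z\le(1+K)T/z\le\gamma T$.

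Otherwise let $I$ consist of the views of $\pi^*$. Let $\mathcal T$ be the set of tests whose vertex in $I$ is missing from $J$, so that $|\mathcal T|=|I\setminus J|$. All tests of $C_y\setminus\mathcal T$ give the answer $\pi^*(y)$, so $|B_y|\ge|C_y\setminus\mathcal T|$. Therefore
$$\sum_y|A_y|\le\frac1z\sum_y|C_y\cap\mathcal T|\le\frac{K|\mathcal T|}z.$$
If $\pi(y)\ne\pi^*(y)$, then $B_y\subseteq\mathcal T$, and so $|C_y|\le2|C_y\cap\mathcal T|$. The views of $\pi$ and $\pi^*$ thus differ in at most $2K|\mathcal T|$ tests. By Definition 4, at most $2K|\mathcal T|/z$ of these tests accept $\pi$. Hence $|J\setminus I|\le3K|\mathcal T|/z$. ∎

**The lower bounds.**

*Proof of Theorems 1 and 2.* We may assume $\varepsilon<1$. Take $\eta$ from (H′), and $D$ with $(D-3)/(D+5)\ge1-\varepsilon$. Take $\kappa$ from Theorem 5. Given a large $k$, choose the largest $f$ such that $K=2^{\kappa f}$ satisfies $K^{D+4}\le k$. Then $k<(2^\kappa K)^{D+4}\le K^{D+5}$, and so
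$$k^{1-\varepsilon}\gamma K\le K^{D-3}\cdot3K^{2-D}\le1/3.\tag{4}$$
From an unambiguous $\varphi$, we build $G$ in time $2^{O(n^\eta)}$. Its maximum degree is at most $k$. Assume that the conclusion of Lemma 17 holds. We show that if $\varphi$ is satisfiable, each algorithm in question yields an independent set of size greater than $\gamma T$.

*Theorem 1(a).* Give every vertex the interval $[\gamma,1]$. By (1) and (3), the cover $V\setminus I$ has regret $\max_J(|J\setminus I|-\gamma|I\setminus J|)=0$. Hence $\mathrm{MR}=0$. In the scenario with weight 1 on $I$ and $\gamma$ elsewhere, the optimum is at most $\gamma KT$. If the algorithm outputs $V\setminus J$, then $|I\setminus J|\le\alpha\gamma KT\le T/3$ by (4). So $|J|\ge2T/3>\gamma T$.

*Theorem 1(b).* Give every vertex the interval $[0,1]$. By (1) and (3), $\mathrm{MR}\le\gamma T$. In the scenario with weight 1 on $I$ and 0 elsewhere, the optimum is 0. The output $V\setminus J$ satisfies $|I\setminus J|\le\beta\gamma T\le T/3$, and again $|J|\ge2T/3$.

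*Theorem 2.* By (3), every independent set $J\ne I$ misses a vertex of $I$. Then (3) and (4) show that $G$ is $k^{1-\varepsilon}$-stable. A $k^{1-\varepsilon}$-approximate independent set has size at least $T/k^{1-\varepsilon}>\gamma T$.

In each case, run the algorithm for its polynomial time bound, and accept if its output gives an independent set larger than $\gamma T$. A satisfiable formula is accepted with probability at least $0.99\cdot\frac23$, and an unsatisfiable one with probability at most $0.01$. The running time is $2^{O(n^\eta)}$, which contradicts (H′). ∎

## 6 Conclusion

Under (H), the best achievable value of each robust factor for Weighted $k$-Set Cover is $k^{1\pm o(1)}$, and one algorithm attains both. There is no trade-off between the two exponents. Interval uncertainty therefore raises the approximation threshold from logarithmic to almost linear in $k$, even when one solution is optimal in every scenario.

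Two gaps remain. Our reduction takes subexponential time, so we do not obtain the lower bounds from $\mathrm{NP}\not\subseteq\mathrm{BPP}$ alone. A polynomial-time version of Theorem 5 would suffice, but Lemma 13 relies on the constant degree of the encoding. We also leave open whether the loss of $k^{o(1)}$ can be made polylogarithmic.

## A Proof of Lemma 7 and a rank gap

We first reduce to a rank problem. The construction is the moment-matrix reduction of Guruswami, Ren and Tang [GRT26], which builds on [KS14], and the permutation submatrix below is their Lemma 1.3. We give a proof because we also need uniqueness in the satisfiable case.

**Lemma 18.** *Fix $h\ge1$. From an unambiguous $\varphi$, one can construct in polynomial time a system of affine equations over $\mathbb F_2$ in the entries of a square matrix $Z$, such that the following holds over every field $\mathbb F\supseteq\mathbb F_2$. If $\varphi$ is unsatisfiable, no solution has rank at most $h$. Otherwise exactly one solution $Z^*$ has rank at most $h$, and it is a 0–1 matrix of rank one.*

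*Proof.* Let $\mathcal R_j$ be the space of $\mathbb F$-valued functions of degree at most $j$ in the Boolean variables $z_i$ of $\varphi$. Write $z^U=\prod_{i\in U}z_i$. Index the rows and columns of $Z$ by sets of at most $2h$ variables, and require that $Z_{U,U'}$ depend only on $U\cup U'$. Then $Z_{U,U'}=\Lambda(z^Uz^{U'})$ for a linear form $\Lambda$ on $\mathcal R_{4h}$. Require also that $\Lambda(1)=1$, and that $\Lambda(Cp)=0$ whenever $C$ is the indicator that a clause is violated and $p$ is a monomial of degree at most $4h-3$. Evaluation at a satisfying assignment gives a 0–1 solution of rank one.

For a form $\Lambda$ on $\mathcal R_{2j}$, let $\mathrm{rk}_j\Lambda$ be the rank of the bilinear form $(p,p')\mapsto\Lambda(pp')$ on $\mathcal R_j$. We claim that if $\mathrm{rk}_j\Lambda\le a\le j$, then $\Lambda$ agrees on $\mathcal R_{2(j-a)}$ with a linear combination of at most $a$ evaluations at Boolean points.

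We use induction on $a$. If $a=0$, then $\Lambda=0$. Otherwise, for a variable $z_i$, consider the forms $\Lambda_1(p)=\Lambda(z_ip)$ and $\Lambda_0(p)=\Lambda((1-z_i)p)$ on $\mathcal R_{2j-2}$. The map $(p_1,p_0)\mapsto z_ip_1+(1-z_i)p_0$ pulls the bilinear form of $\Lambda$ back to the orthogonal sum of those of $\Lambda_1$ and $\Lambda_0$. Thus $\mathrm{rk}_{j-1}\Lambda_0+\mathrm{rk}_{j-1}\Lambda_1\le a$.

If both forms are nonzero for some $i$, both ranks are at most $a-1$. We apply the induction hypothesis to each form with its own rank, and add the results. If not, there is a Boolean point $b$ with $\Lambda(z_ip)=b_i\Lambda(p)$ for all $i$ and all $p\in\mathcal R_{2j-2}$. Then $\Lambda(p)=\Lambda(1)p(b)$ on $\mathcal R_{2j-2}$. This proves the claim.

Now let $\Lambda$ be a solution of rank at most $h$. Subtract the combination given by the claim for $j=2h$ and $a=h$. The difference $\Lambda'$ has rank at most $2h$ and vanishes on $\mathcal R_{2h}$. Suppose that $\Lambda'\ne0$, and take a smallest $U$ with $\Lambda'(z^U)\ne0$. Then $2h<|U|\le4h$. The rows indexed by the $\lfloor|U|/2\rfloor$-subsets of $U$ and the columns indexed by its $\lceil|U|/2\rceil$-subsets form a nonzero multiple of a permutation matrix. Its order is at least $|U|>2h$, a contradiction.

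So $\Lambda$ is a combination, with nonzero coefficients, of evaluations at no more than $h$ distinct points. For each of these points, some $p$ of degree at most $h-1$ equals 1 there and 0 at the others. The equations $\Lambda(Cp)=0$ show that the point satisfies $\varphi$. Since $\varphi$ is unambiguous and $\Lambda(1)=1$, $\Lambda$ is evaluation at the unique satisfying assignment. ∎

*Proof of Lemma 7.* Let $\mathbb F$ be the field of characteristic two with $n\le|\mathbb F|<2n$, and let $b=\lceil n^{\eta/3}\rceil$. For a large enough constant $c=c(\eta,h)$, we can index the rows and columns in Lemma 18 by $[b]^c$, adding equations that set the extra entries to zero. After padding with trivial equations, the system reads
$$\sum_{i\in[b]^{2c}}C_{a,i}Z_i=\Gamma_a\qquad(a\in[b]^{3c}).$$

*The encoding.* Identify tensors with multilinear forms whose arguments lie in $\mathbb F^b$. This gives forms $Z(y)$, $C(\omega,y')$ and $\Gamma(\omega)$, where $y,y'\in(\mathbb F^b)^{2c}$ and $\omega\in(\mathbb F^b)^{3c}$. For a tuple $M$ of $2c$ matrices in $\mathbb F^{b\times b}$, define
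$$Q_Z(\omega,M)=\sum_{a,i,j}C_{a,i}Z_j\prod_{l=1}^{3c}\omega_l[a_l]\prod_{l=1}^{2c}M_l[i_l,j_l],\qquad P_Z(y,\omega,M)=Z(y)+Q_Z(\omega,M).$$
The polynomial $P_Z$ has degree at most $d=5c$ in $m=O(b^2)$ variables.

For an arbitrary $P\in\mathcal P(\mathbb F^m)$, put $P_1(y)=P(y,0,0)$ and $P_2(\omega,M)=P(0,\omega,M)$. Consider the following constantly many identities:

1. $P(y,\omega,M)=P_1(y)+P_2(\omega,M)$.
2. $P_1$ and $P_2$ are linear in each argument. For an argument $v$ of $P_i$, this reads $P_i(\dots,\lambda v+v',\dots)=\lambda P_i(\dots,v,\dots)+P_i(\dots,v',\dots)$.
3. $P_2(\omega,\,y'_1y_1^{\mathsf T},\dots,y'_{2c}y_{2c}^{\mathsf T})=C(\omega,y')\,P_1(y)$.
4. $P_2(\omega,\mathrm{Id},\dots,\mathrm{Id})=\Gamma(\omega)$.

They all hold if and only if $P=P_Z$ for a solution $Z$. Indeed, identity 2 makes $P_1$ the form of a tensor $Z$. Rank-one matrices span all matrices, so identities 2 and 3 force $P_2=Q_Z$. Identity 4 then says that $Z$ solves the system. The converse follows by substitution.

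Each identity has degree at most $2d$ in $O(b^2)$ variables. Once these variables are fixed, it is an affine equation in at most three values of $P$.

*The seeds.* A seed specifies values in $\mathbb F$ for the variables of each identity, and tuples $\rho_1,\dots,\rho_R,\rho'_1,\dots,\rho'_R\in(\mathbb F_2^b)^c$. This takes $O(b^2\log n)=O(n^\eta)$ bits. Let $X_x$ be spanned by the points at which the identities evaluate $P$, and by the $R^2$ points $((\rho_i,\rho'_j),0,0)$. Fix an $\mathbb F_2$-linear map $\tau:\mathbb F\to\mathbb F_2$ with $\tau(1)=1$, and put
$$Y_x(P)_{ij}=\tau\big(P_1(\rho_i,\rho'_j)\big).$$
Let $e_x(P)$ list, in binary coordinates, the differences between the two sides of each identity, and all the differences $P_1(\rho_i,\rho'_j)-Y_x(P)_{ij}$. Both maps are $\mathbb F_2$-affine. The polynomial $P^*=P_{Z^*}$ satisfies item 1 of the lemma.

For item 2, let $P$ be any other polynomial. If it violates an identity, the Schwartz–Zippel lemma gives $\Pr[e_x(P)=0]\le2d/|\mathbb F|$. Otherwise $P=P_Z$ for a solution $Z$ of rank greater than $h$.

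A nonzero multilinear form in $c$ arguments is nonzero at a uniform point of $(\mathbb F_2^b)^c$ with probability at least $2^{-c}$, by induction on $c$. So, as long as the vectors $Z(\rho_i,\cdot)$ chosen so far do not span the row space of $Z$, the next one enlarges their span with probability at least $2^{-c}$. Since $R\to\infty$, their span has dimension greater than $h$ with probability $1-o(1)$. The same argument, applied to the columns of the resulting matrix, shows that $(Z(\rho_i,\rho'_j))_{i,j}$ has rank greater than $h$ with probability $1-o(1)$. If $e_x(P)=0$, this matrix is $Y_x(P)$. Hence $P$ is plausible with probability $o(1)$. ∎
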